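# On the price of explainability for maximum-spacing clustering with extra leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laber and Murtinho [ICML 21] proved that describing a $k$-clustering of $n$ points by a decision tree with $k$ leaves can reduce its spacing by a factor $\Theta(n-k)$. We determine how far this factor can be improved when the tree has $t$ extra leaves, so that a cluster may consist of several leaves. Our results hold for $t$ up to a constant fraction of $n-k$.

For $1\le t\le\log k-2$ the price of explainability is $\Theta((n-k)/\sqrt t)$. For $t\ge k^{\Omega(1)}$ and dimension $d\ge2$ it is $\Theta((n-k)\min\{d,\log t\}/t)$, and the lower bound already holds for two clusters. Between these ranges we find the price up to a factor $O(\log\log k)$. In particular, even a tree with $\Omega(n)$ leaves can be forced to lose a factor $\Omega(\log n)$.

## 1 Introduction

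When a clustering supports decisions about people, one would like to say why each point was placed in its group. Dasgupta, Frost, Moshkovitz and Rashtchian [3] proposed to do this with a small decision tree whose nodes compare a single feature with a threshold. The quality that must be given up to obtain such a description is called the price of explainability.

Laber and Murtinho [9] studied this price for four objectives. Maximum spacing, the objective optimized by single linkage, fared worst. Its price is $\Theta(n-k)$, so it grows with the size of the dataset.

Their model has one leaf per cluster. The usual remedy for a high price is to allow a few more leaves [5], and for $k$-means this remedy gives an exponential improvement [11]. It looks especially suitable for single linkage, whose long and curved clusters are better described by several boxes than by one. Here we find out how much it can achieve.

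### 1.1 Problem definition

Let $\mathcal X$ be a set of $n$ points in $\mathbb R^d$ and let $2\le k<n$. A *$k$-clustering* is a partition of $\mathcal X$ into $k$ non-empty groups. Its *spacing* is the least Euclidean distance between points of different groups.

Each internal node of a decision tree has a *cut* $(i,\theta)$, which sends a point $\mathbf x$ to the left if $x_i\le\theta$ and to the right otherwise. Thus every leaf corresponds to an axis-aligned box. A $k$-clustering is *$t$-explainable* if there is a decision tree with at most $k+t$ leaves, none of which is reached by points of two groups.

Let $OPT$ be the largest spacing of a $k$-clustering and $OPT_t$ the largest spacing of a $t$-explainable one. For given $n$, $k$ and $t$, define
$$\rho_d=\sup_{\mathcal X\subset\mathbb R^d,\ |\mathcal X|=n}\frac{OPT}{OPT_t},\qquad \rho=\sup_d\rho_d .$$
Note that $\rho_d$ is non-decreasing in $d$. We write
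$$m=n-k,\qquad \tau=t+2,$$
and we assume throughout that $\tau\le c_0m$, where $c_0>0$ is a small absolute constant. The symbol $\log$ denotes the logarithm to base 2, and $\|\cdot\|$ is the Euclidean norm.

### 1.2 Our contributions

We prove that
$$\rho_d=O\!\left(\frac m\tau\cdot\min\left\{d,\ \sqrt\tau,\ \sqrt{\log\tau\cdot\log(k+\tau)}\right\}\right),$$
and we construct instances showing that each of the three terms is needed.

| Range | Price of explainability | |
|---|---|---|
| $t=0$ | $\rho=\Theta(m)$ | [9] |
| $\tau\le\log k$ | $\rho=\Theta(m/\sqrt\tau)$ | Theorem 1 |
| $\log k\le\tau\le k$ | $\rho\approx\frac m\tau\sqrt{\log\tau\log k}$, within a factor $O(\log\log k)$ | Theorem 3 |
| $\tau\ge k^{\delta}$, for fixed $\delta>0$ | $\rho_d=\Theta\!\left(\frac m\tau\min\{d,\log\tau\}\right)$ for all $d\ge2$ | Theorem 2 |

So the first $\log k$ extra leaves reduce the price only by the square root of their number. Doubling the number of leaves gives a price of $\Theta(m\log k/k)$, which is still linear in the size of the dataset.

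Our main construction is the lower bound in the last row. It yields a geometric statement of independent interest. Take two sets at distance 1 from each other, with $n$ points in total, each connected by steps shorter than $\varepsilon\le1/2$, and let $\ell=\varepsilon n\ge2$. In any dimension, a decision tree with $O(\ell\log\ell)$ leaves separates the two sets exactly (Lemmas 3 and 9), and this bound cannot be improved (proof of Lemma 8).

We do not close the $\log\log k$ gap in the intermediate range, and we make no attempt to optimize constants.

### 1.3 Related work

The closest work is [9], from which we take the idea of protecting a spanning forest of short edges. Laber [8] later showed that an optimal explainable clustering for the spacing objective can be found in polynomial time when $t=0$. We know of no earlier bounds on the price for this objective that account for extra leaves.

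For $k$-means and $k$-medians with $k$ leaves, the bounds of [3, 9] were improved in [2, 4, 6, 7, 10]. Trees with extra leaves were proposed in [5]. Makarychev and Shan [11] showed that $(1+\delta)k$ leaves bring the price for $k$-means down to $\tilde O(\delta^{-1}\log^2k)$. Moshkovitz, Yang and Chaudhuri [12] showed that well-separated classes may require trees of size exponential in $d$. Our bounds on tree size depend instead on the total length of the clusters.

We borrow two ideas from the work of Makarychev and Shan [10] on Euclidean $k$-medians, where the price is shown to lie between $\Omega(\log k)$ and $O(\log^{3/2}k)$. One is their distribution of cuts around a coordinate-wise median. The other is the use of random points displaced along the main diagonal as a hard instance. In their setting it suffices to show that many close pairs get separated. This does not suffice here, because many fragments of a cluster can share one leaf, and most of Section 3.1 is devoted to ruling that out.

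The Cauchy–Schwarz step in Lemma 4 is the one from Cheeger's inequality, whose version for coordinate cuts was applied to explainable clustering by Argov and Wagner [1]. Hard instances made of codewords and unit vectors go back to [3].

## 2 Trees with few extra leaves

### 2.1 Lower bound

All our instances are obtained by sampling points from a *skeleton*. This is a forest with at least two components, drawn in $\mathbb R^d$ so that the edges are segments of length at most 1, not all of length 0. The drawing need not be injective.

- The *gap* of a skeleton is the least distance between the drawings of two components. We require it to be positive.
- A decision tree is *pure* if no leaf is reached by vertices of two components.
- The *excess* is the minimum, over pure trees, of the number of leaves reached by vertices minus the number of components.

**Lemma 1.** *If a skeleton in $\mathbb R^d$ has at most $k$ components, $\mu\le m$ edges, gap $\Delta$ and excess larger than $t$, then $\rho_d\ge\Delta m/(2\mu)$.*

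*Proof.* Let $\kappa$ be the number of components. Subdivide each edge into $s=\lfloor m/\mu\rfloor$ equal parts, which gives at most $\kappa+m$ points. Add points on the edges until there are exactly $\kappa+m$. Then add $k-\kappa$ isolated points far from everything else. We have $n$ points in $k$ groups, and $OPT\ge\Delta$.

A $k$-clustering with spacing larger than $1/s$ cannot divide any of these groups, so it consists exactly of them. A tree that explains it needs more than $(\kappa+t)+(k-\kappa)=k+t$ leaves. Hence $OPT_t\le1/s\le2\mu/m$. ∎

We always apply Lemma 1 to skeletons with $O(\tau)$ edges, and $c_0$ is chosen so that $\mu\le m$. The conclusion is then $\rho_d=\Omega(\Delta m/\tau)$. We also use two facts. A node *splits* a set if it sends some points of the set to each of its children.

**Fact 1.** *(i) A set of points that reaches $L$ leaves is split by exactly $L-1$ nodes. (ii) If a skeleton has excess $\xi$, then $R$ far-apart translates of it form a skeleton with the same gap and excess at least $R\xi$.*

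**Fact 2** (Gilbert–Varshamov bound). *Let $0<w\le N$. Then $\sum_{i\le w}\binom Ni\le(eN/w)^w$. If $(eN/w)^w\le2^r$ for an integer $r\le N$, then $\mathbb F_2^N$ has a subspace of codimension $r$ whose non-zero vectors have more than $w$ ones. In particular, for even $N$ we may take $r=N/2$ and $w=N/10$.*

A planar example handles all cases in which the gap we aim for is bounded by a constant.

**Proposition 1.** $\rho_2=\Omega(m/\tau)$.

*Proof.* Take one straight path through the points $(2j,2j+1)$ and another through the points $(2j+1,2j)$, for $j\in[\tau]$. After subdivision they form a skeleton with at most $6\tau$ edges and gap $\sqrt2$. A pure tree must separate the two points with index $j$, for every $j$, and no cut does this for two values of $j$. By Fact 1(i), the vertices reach at least $\tau+1=t+3$ leaves. So the excess is larger than $t$. ∎

When $k$ is large, singleton clusters can serve as obstacles.

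**Lemma 2.** *If $\tau\le\max\{\sqrt k,\log k\}$, then $\rho=\Omega\big(\frac m\tau\sqrt{\min\{\tau,\log k\}}\big)$.*

*Proof.* Let $N$ be the largest even integer not exceeding $\min\{\tau,\log k\}$. By Proposition 1 we may assume $N\ge20$, and then $\tau\le\sqrt k$.

One component of our skeleton is the star that joins the origin of $\mathbb R^N$ to the unit vectors $\mathbf e_1,\dots,\mathbf e_N$. The others are single vertices: the non-zero 0/1 vectors of the subspace given by Fact 2 with $r=N/2$ and $w=N/10$. There are $2^{N/2}$ components, and the gap is at least $\sqrt{N/10-1}\ge\sqrt{N/20}$.

Fix a pure tree, and let $U$ be the set of indices $i$ such that $\mathbf e_i$ reaches the leaf of the origin. This leaf is a box, so it contains all 0/1 vectors supported on $U$. If $|U|>N/2$, one of them is a non-zero vector of the subspace, which contradicts purity. So at least $N/2$ unit vectors lie outside this leaf. They reach distinct leaves, since a box containing two unit vectors contains the origin. Thus the excess is at least $N/2$.

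Now take $R=\lceil2\tau/N\rceil\le\tau$ far-apart copies. They have at most $\tau2^{N/2}\le k$ components, at most $3\tau$ edges and excess at least $\tau$. Apply Lemma 1. ∎

### 2.2 Upper bound

Scale the instance so that $OPT=1$, and choose one *terminal* in each group of an optimal clustering. Given $0<\varepsilon\le1/2$, let $F$ be a spanning forest of the graph that joins points at distance less than $\varepsilon$. Each component of $F$ lies in one optimal group, so $F$ has at most $m$ edges. Put $\ell=\varepsilon m$.

A cut or a tree *breaks* an edge of $F$ if it separates its endpoints. A point is *active* if it is a terminal or an endpoint of a broken edge. A tree is *safe* if any two active points in the same leaf are at distance less than 1.

**Lemma 3.** *If a safe tree breaks at most $t$ edges, then $OPT_t\ge\varepsilon$.*

*Proof.* Remove the empty leaves. Form a graph on the remaining leaves, with one edge for each broken edge of $F$.

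If two terminals were in the same component of this graph, they would be linked by a sequence of active points with consecutive distances less than 1. This is impossible, because they belong to different optimal groups. So there are at least $k$ components.

Replacing two sibling leaves with their parent breaks no new edge and decreases the number of components by at most one. Repeat this until there are exactly $k$ components. A graph with $k$ components and at most $t$ edges has at most $k+t$ vertices, so the components define a $t$-explainable $k$-clustering. Points at distance less than $\varepsilon$ are connected in $F$ and therefore lie in the same group. ∎

We find good cuts by averaging. Fix one endpoint $\mathbf x^e$ of each edge $e$. Let $Y$ be the set of points at a node and let $E$ be the set of edges of $F$ inside $Y$. Suppose that $E\ne\emptyset$.

For each coordinate $i$, let $z_i$ be a median of the values $x^e_i$ for $e\in E$, chosen among these values. Call the side of a cut that contains $\mathbf z$ *inner* and the other side *outer*. At most $|E|/2$ edges lie entirely on the outer side. A cut *displaces* $e$ if some endpoint of $e$ is on the outer side. In particular, broken edges are displaced.

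Following [10], let $\nu$ be the measure with density $2|\theta-z_i|\,d\theta$ on the cuts $(i,\theta)$ that split $Y$. For $\mathbf x,\mathbf y\in Y\cup\{\mathbf z\}$, the cuts separating $\mathbf x$ from $\mathbf y$ have measure
$$\nu(\mathbf x|\mathbf y)=\sum_i|s(x_i-z_i)-s(y_i-z_i)|,\qquad\text{where } s(a)=a|a|.$$
Since $\frac12(a-b)^2\le|s(a)-s(b)|\le|a-b|(|a|+|b|)$, we get
$$\tfrac12\|\mathbf x-\mathbf y\|^2\le\nu(\mathbf x|\mathbf y)\le\|\mathbf x-\mathbf y\|\,\big(\|\mathbf x-\mathbf z\|+\|\mathbf y-\mathbf z\|\big).\tag{1}$$
Also $\nu(\mathbf x|\mathbf z)=\|\mathbf x-\mathbf z\|^2$. Hence, if $r_e$ is the larger of the distances from $\mathbf z$ to the endpoints of $e$,
$$\nu(\text{cuts that break }e)\le2\varepsilon r_e,\qquad\nu(\text{cuts that displace }e)\ge r_e^2.\tag{2}$$

**Lemma 4.** *For every $Y\subseteq\mathcal X$, some tree partitions $Y$ into sets of diameter less than 1 and breaks at most $16\varepsilon^2|E|^2$ edges of $E$.*

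*Proof.* We use induction on $|Y|$. If $Y$ has diameter less than 1, we stop. If some cut splits $Y$ without breaking an edge, we apply it and recurse on both sides.

Otherwise, let $\beta$ and $b$ be the numbers of edges that a cut breaks and displaces, respectively. Every cut that splits $Y$ has $\beta\ge1$, and by (1) the total mass of $\nu$ is at least $1/2$. Thus $I=\int\beta\,d\nu\ge1/2$. By (2) and Cauchy–Schwarz,
$$\frac I2\le I^2\le4\varepsilon^2|E|\sum_{e\in E}r_e^2\le4\varepsilon^2|E|\int b\,d\nu .$$
So some cut has $\beta\le8\varepsilon^2|E|\,b$.

Its inner side has $|E|-b$ edges and its outer side has at most $\min\{b,|E|/2\}$. The squares of these two numbers add up to at most
$$|E|(|E|-b)+b|E|/2=|E|^2-b|E|/2.$$
By induction, the total number of broken edges is at most $8\varepsilon^2|E|b+16\varepsilon^2(|E|^2-b|E|/2)=16\varepsilon^2|E|^2$. ∎

For $Y=\mathcal X$ this tree is safe. With $\ell=\sqrt\tau/6$ it breaks at most $4\tau/9<t+1$ edges. Lemma 3 gives, for every $k$,
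$$\rho\le6m/\sqrt\tau.\tag{3}$$
Combining (3) with Lemma 2 settles the first range.

**Theorem 1.** *If $\tau\le\log k$, then $\rho=\Theta(m/\sqrt\tau)$.*

## 3 Trees with many extra leaves

### 3.1 Lower bound

We want a skeleton with two components, $O(\tau)$ edges, excess larger than $t$ and gap $\Omega(\log\tau)$. A pure tree must then spend a constant fraction of a leaf on each vertex, even though consecutive vertices are much closer to each other than to the other component.

The vertices will be indexed by a word $v$, an offset $u$ and a time $j$. We will show that a constant fraction of them lie in leaves that almost determine all three indices.

Let $q$ be an integer larger than a suitable absolute constant, and set
$$D=3000q,\qquad h=15q,\qquad M=8^h=2^{45q}.$$

**Lemma 5.** *There are vectors $\mathbf a^1,\dots,\mathbf a^M\in[5q]^D$ with the following properties.*

1. *For every product of intervals $H\subseteq[5q]^D$, the fraction of indices $u$ with $\mathbf a^u\in H$ is at most $|H|/(5q)^D+2^{-h}/20$.*
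2. *For all disjoint $I^+,I^-\subseteq[D]$ with $|I^+|+|I^-|\ge D/10$, fewer than 120 indices $u$ satisfy both $a_i^u>q$ for all $i\in I^+$ and $a^u_i\le4q$ for all $i\in I^-$.*

*Proof.* Choose the vectors independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $(5q)^{2D}\exp(-2^h/200)$.

One vector meets the conditions in the second property with probability at most $(4/5)^{D/10}\le2^{-96q}$. So that property fails with probability at most $3^D(M2^{-96q})^{120}\le2^{6000q-6120q}$. Both bounds tend to 0 as $q$ grows. ∎

**The paths.** Let $\Sigma$ be a finite alphabet and $V\subseteq\Sigma^D$ a set of words. We use coordinates $(i,\alpha,\sigma)\in[D]\times\Sigma\times\{+,-\}$. Those with first entry $i$ form *block $i$*. Define
$$g^+(y)=\max\{y-2q,0\},\qquad g^-(y)=\max\{4q-y,0\}.$$
For $y\in[0,6q]$ both values lie in $[0,4q]$, and the larger one is at least $q$. For $v\in V$ and $\mathbf y\in[0,6q]^D$, let $\phi(v,\mathbf y)$ be the point with coordinates
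$$\phi(v,\mathbf y)_{(i,\alpha,\sigma)}=\begin{cases}g^\sigma(y_i)&\text{if }\alpha=v_i,\\0&\text{otherwise.}\end{cases}$$

For each $v\in V$ and $u\in[M]$, draw a path through the vertices
$$\mathbf p(v,u,j)=\phi(v,\mathbf a^u+j\mathbf 1),\qquad j=1,\dots,q.$$
There are $W=|V|Mq$ vertices, counted by their indices. Each edge has length at most $\sqrt{2D}$. Since $g^\pm$ are affine between consecutive integers, every point of the path has the form $\phi(v,\mathbf y)$. The vertices with a given pair $(u,j)$ form a *fiber*.

Fix a decision tree. A condition $x_{(i,\alpha,\sigma)}>\theta$ with $\theta\ge0$ is called *positive*. A leaf *certifies* block $i$ if its branch contains a positive condition on that block. A vertex is *good* if its leaf certifies at least $D/10$ blocks and contains at most 64 vertices of its fiber.

**Lemma 6.** *If at least half of the vertices are good, then the vertices reach at least $W/2^{16}$ leaves.*

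*Proof.* If $\mathbf p(v,u,j)$ satisfies a positive condition on $(i,\alpha,\sigma)$, then $g^\sigma(a_i^u+j)>0$. This gives $a^u_i>q$ when $\sigma=+$, and $a_i^u\le4q$ when $\sigma=-$. By Lemma 5(2), the vertices in a leaf that contains a good vertex use fewer than 120 values of $u$.

Call $\mathbf p(v,u,j)$ *extreme* if $j$ is the smallest or the largest time among all vertices $\mathbf p(v',u,j')$ in its leaf. A leaf contains at most $120\cdot2\cdot64<2^{14}$ vertices that are both good and extreme. The following claim shows that there are at least $W/4$ such vertices, which proves the lemma.

**Claim.** *For fixed $v$ and $j$, at most $M/4$ of the vertices $\mathbf p(v,u,j)$ are good but not extreme.*

Send every $\mathbf a\in[5q]^D$ down the tree as the point $\phi(v,\mathbf a+j\mathbf 1)$. We delete some vectors along the way, so that the survivors at each node form a product of intervals.

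Call a cut *effective* if it splits the survivors at its node. An effective cut is on a coordinate $(i,v_i,\sigma)$ and has threshold $\theta\ge0$. Since $g^\sigma$ is monotone, it divides the $i$-th interval into two intervals. On the side of the positive condition, delete the layer adjacent to the other side. This removes at least a fraction $1/(5q)$ of the survivors at the node.

If $\mathbf a^u$ is deleted, then $\mathbf p(v,u,j)$ is extreme. Indeed, suppose that $\sigma=+$. Then $g^+(a_i^u+j-1)\le\theta$. For $j'<j$, coordinate $(i,v_i,+)$ of any vertex $\mathbf p(v',u,j')$ is either 0 or $g^+(a^u_i+j')$, so it is at most $\theta$. Such a vertex cannot reach the leaf of $\mathbf p(v,u,j)$. When $\sigma=-$, the same holds for $j'>j$.

Stop each branch after $h$ effective cuts, or at a leaf if that comes first. We end with at most $2^h$ non-empty sets of survivors. Those that went through $h$ effective cuts have total density at most $(1-1/(5q))^h\le e^{-3}<1/20$. By Lemma 5(1), they contain $\mathbf a^u$ for at most $M/10$ values of $u$.

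Each remaining set belongs to a leaf, so it accounts for fewer than 120 good vertices. The claim follows because $M/10+120\cdot2^h\le M/4$. ∎

**Two colors.** For the rest of this subsection, $\Sigma=\mathbb F_2$ and $V\subseteq\mathbb F_2^D$ is a subspace of dimension $D/2$ whose non-zero words have more than $D/10$ ones (Fact 2). We color the words red and blue, and each path receives the color of its word.

**Lemma 7.** *There is a coloring such that, in every tree that keeps red and blue vertices in different leaves, at least half of the vertices are good.*

*Proof.* A *splitting* of $V$ is obtained by recursively dividing affine subspaces into two parallel halves until all parts have dimension 6. It has $P=|V|/64$ parts. For each $i\ge7$ the recursion divides $P2^{6-i}$ subspaces of dimension $i$, each in one of fewer than $2^i$ ways. Since $\sum_{i\ge7}i2^{6-i}=8$, there are at most $2^{8P}$ splittings.

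Under a uniformly random coloring, a given splitting has at least $P/4$ monochromatic parts with probability at most $2^P2^{-63P/4}$. Since $9<63/4$, some coloring leaves fewer than $P/4$ monochromatic parts in every splitting. We use this coloring.

Fix a tree as in the statement, and identify one fiber with $V$. On this fiber, the outcome of a cut on block $i$ depends only on $v_i$. So the words that reach a node form an affine subspace, if there are any, and a cut either keeps them together or halves them. In the second case one half satisfies a positive condition, and $v_i$ is constant on each half. The halving cuts along a branch therefore use distinct blocks.

The halving cuts define a splitting, if we stop at dimension 6 and divide larger leaves arbitrarily. A word whose leaf has more than 64 words lies in a monochromatic part. Thus there are fewer than $|V|/4$ such words.

Every other word goes through at least $D/2-6$ halving cuts. A uniformly random word takes the positive side of each halving cut with probability $1/2$, regardless of the earlier outcomes. So the fraction of words that go through this many halving cuts but have fewer than $D/10$ certified blocks is at most
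$$\Pr[\mathrm{Bin}(D/2-6,1/2)<D/10]\le1/4.$$
All remaining words give good vertices. ∎

It remains to connect the paths of each color and to adjust the size of the skeleton.

**Lemma 8.** *For all $k\ge2$ and $d\ge2$, we have $\rho_d=\Omega\big(\frac m\tau\min\{d,\log\tau\}\big)$.*

*Proof.* Let $q=\lfloor\min\{d,\log\tau\}/12001\rfloor$. By Proposition 1 we may assume that $q$ is large. Then $4D+1\le d$ and $W=q2^{1545q}\le\tau$.

The colored paths lie in $[0,4q]^{4D}$. Take $R=\lceil2^{17}\tau/W\rceil$ copies of them, translated by consecutive multiples of $5q\mathbf 1$. Add one more coordinate, the *height*, which is 0 on all paths.

From the first vertex of each red path, draw a vertical segment up to height $q\sqrt{2D}$. Join the tops of these segments in a chain, going through the copies in order. Do the same for the blue paths at height $-q\sqrt{2D}$. Each link of a chain has length at most $9q\sqrt{4D}\le13q\sqrt{2D}$. After scaling by $1/\sqrt{2D}$ and subdividing, we have a skeleton with two components and at most $15RW=O(\tau)$ edges.

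*Gap.* We measure distances before scaling. A red word $v$ and a blue word $v'$ differ in more than $D/10$ positions. In each corresponding block, $\phi(v,\mathbf y)$ has a coordinate of value at least $q$ where $\phi(v',\mathbf y')$ is 0, and vice versa. So red and blue paths of one copy are at distance at least $q\sqrt{D/5}$.

Different copies are at distance at least $q\sqrt{4D}$. The vertical segments project onto points of the paths, and each chain is at distance at least $q\sqrt{2D}$ from the other color. After scaling, the gap is therefore at least $q/\sqrt{10}$.

*Excess.* Fix a pure tree. Cuts on the height split no copy, so they can be ignored. By Lemmas 6 and 7 and Fact 1(i), each copy is split by at least $W/2^{16}-1\ge W/2^{17}$ nodes. The copies have disjoint ranges in every other coordinate, so no node splits two of them. Hence the vertices reach at least $\tau+1$ leaves, and the excess is larger than $t$.

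Lemma 1 now gives $\rho_d=\Omega(qm/\tau)$. ∎

### 3.2 Upper bound

We return to the notation of Section 2.2. Lemma 4 separates all distant points, whereas Lemma 3 only asks us to separate the active ones. The difficulty is that broken edges create new active points. We account for them in advance by giving a small weight to the endpoints of unbroken edges.

For $Y\subseteq\mathcal X$, let $A$ consist of the terminals in $Y$ and the points of $Y$ that have a neighbor in $F$ outside $Y$. These are the active points of $Y$ if $Y$ becomes a leaf. Give each $\mathbf y\in Y$ the weight
$$w(\mathbf y)=\mathbf 1[\mathbf y\in A]+32\varepsilon\deg_E(\mathbf y).$$
Say that $\mathbf y$ is *far* from $e$ if $\|\mathbf y-\mathbf x^e\|\ge1/2$. Let $Z_e$ be the total weight of the points of $Y$ that are far from $e$. For a parameter $0<\gamma\le1$, define
$$\Phi(Y)=\varepsilon\sum_{e\in E}\varphi_e,\qquad\varphi_e=\frac5\gamma\log\max\{1,8\varepsilon|E|\}+16\gamma\ln(1+Z_e).$$

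> **Algorithm 1.** `SafeTree`$(Y)$
>
> 1. If any two points of $A$ are at distance less than 1, return a leaf.
> 2. If $\varepsilon|E|<1/4$, return the tree of Lemma 4.
> 3. Choose a cut that splits $Y$ into $Y_L$ and $Y_R$ and minimizes $\beta+\Phi(Y_L)+\Phi(Y_R)$, where $\beta$ is the number of edges of $E$ that it breaks.
> 4. Return a node with this cut and with children `SafeTree`$(Y_L)$ and `SafeTree`$(Y_R)$.

**Lemma 9.** *For a suitable $\gamma$, the tree `SafeTree`$(\mathcal X)$ is safe and breaks $O\big(\ell\sqrt{\log(\ell+2)\log(\ell+k)}\big)$ edges.*

*Proof.* Safety is immediate. We show by induction that the call on $Y$ breaks at most $\Phi(Y)$ edges. Line 1 breaks no edge, and neither does line 2, since there $16\varepsilon^2|E|^2<1$. So it suffices to show that at line 3 some cut satisfies
$$\beta+\Phi(Y_L)+\Phi(Y_R)\le\Phi(Y).\tag{4}$$

At line 3 we have $\log(8\varepsilon|E|)\ge1$, and $A$ has two points at distance at least 1. Thus $\nu$ has positive mass. Moreover, for every $e\in E$ one of these two points is far from $e$, so $Z_e\ge1$.

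Fix $e\in E$. For a given cut, define:

- $\varphi_e'$, the value of $\varphi_e$ in the child that contains $e$, or 0 if $e$ is broken;
- $S_e$, the weight of the points far from $e$ that the cut separates from $\mathbf x^e$;
- $G_e$, the number of pairs $(\mathbf y,f)$ such that $\mathbf y$ is far from $e$ and $f\in E$ is an edge at $\mathbf y$ broken by the cut.

Then
$$\varphi_e'-\varphi_e\le-\frac5\gamma\mathbf 1[e\text{ is displaced}]+16\gamma\,\frac{G_e-S_e}{1+Z_e}.\tag{5}$$
If $e$ is not broken, this holds because the outer child has at most $|E|/2$ edges, the new value of $Z_e$ is at most $Z_e-S_e+G_e$, and the logarithm is concave. If $e$ is broken, it holds because $\log(8\varepsilon|E|)\ge1$ and $\ln(1+Z_e)\ge Z_e/(1+Z_e)\ge S_e/(1+Z_e)$.

Next we integrate $G_e-S_e$. Let $\mathbf y$ be far from $e$, and put $\delta=\|\mathbf y-\mathbf x^e\|\ge1/2\ge\varepsilon$. By (1), $\nu(\mathbf y|\mathbf x^e)\ge\delta/4$. There are at most $w(\mathbf y)/(32\varepsilon)$ edges $f\in E$ at $\mathbf y$, and each has $r_f\le r_e+\delta+\varepsilon\le r_e+2\delta$. By (2), the contribution of $\mathbf y$ to $\int(G_e-S_e)\,d\nu$ is at most
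$$w(\mathbf y)\left(\frac{r_e+2\delta}{16}-\frac\delta4\right)\le w(\mathbf y)\,\frac{r_e-1}{16}.$$
Summing over $\mathbf y$ and using $Z_e\ge1$, we obtain
$$16\int\frac{G_e-S_e}{1+Z_e}\,d\nu\le\frac{Z_e}{1+Z_e}(r_e-1)\le r_e-\frac12 .$$
Together with (2), (5) and $\gamma\le1$, this gives
$$\int\Big(\mathbf 1[e\text{ is broken}]+\varepsilon(\varphi_e'-\varphi_e)\Big)d\nu\le\varepsilon\left(3r_e-\frac{5r_e^2}\gamma-\frac\gamma2\right)\le0 .$$
The last step holds because the quadratic has discriminant $9-10<0$. Summing over $e\in E$ shows that some cut satisfies (4).

At the root, $\varepsilon|E|\le\ell$ and $Z_e\le k+64\ell$. Hence
$$\Phi(\mathcal X)=O\big(\ell\,(\gamma^{-1}\log(\ell+2)+\gamma\log(\ell+k))\big).$$
Take $\gamma=\sqrt{\log(\ell+2)/\log(\ell+k)}$. ∎

**Theorem 2.** *Let $\Lambda=\min\{d,\sqrt\tau,\sqrt{\log\tau\log(k+\tau)}\}$. Then $\rho_d=O(\Lambda m/\tau)$. Moreover, if $d\ge2$ and $\tau\ge k^\delta$ for a fixed $\delta>0$, then*
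$$\rho_d=\Theta\!\left(\frac m\tau\min\{d,\log\tau\}\right).$$

*Proof.* The case $\Lambda=\sqrt\tau$ is (3). In the other cases set $\ell=c\tau/\Lambda$ for a small constant $c$, so that $\varepsilon=\ell/m\le1/2$.

If $\Lambda=d$, use a randomly shifted grid of half-open cubes of side $1/\sqrt d$. A tree that realizes this grid is safe. It breaks an edge $\mathbf x\mathbf y$ with probability at most $\sqrt d\,\|\mathbf x-\mathbf y\|_1\le d\varepsilon$. So some shift breaks at most $d\ell=c\tau$ edges.

In the remaining case, Lemma 9 gives a safe tree that breaks $O(c\tau)$ edges. For small $c$ both counts are less than $\tau/2\le t+1$, and Lemma 3 gives $\rho_d\le1/\varepsilon=O(\Lambda m/\tau)$.

If $\tau\ge k^\delta$, then $\Lambda=O(\min\{d,\log\tau\})$, which matches Lemma 8. ∎

## 4 The intermediate range

For $\log k\le\tau\le k$, Theorem 2 gives $\rho=O\big(\frac m\tau\sqrt{\log\tau\log k}\big)$. This can exceed both of our lower bounds by a power of $\log k$. To nearly match it, we place singleton obstacles, as in Lemma 2, around the paths of Section 3.1.

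**Lemma 10.** *Let $q$ be large, $N\ge16$, $B=2D$ and $Q=B^2N$. Put $W=Q^DMq$ and suppose that $2W^2\le B^{N/3}$. Then there is a skeleton with at most $B^{5N}$ components, at most $5W$ edges, gap $\Omega(\sqrt{qN})$ and excess at least $W/2^{17}$.*

*Proof.* Take the paths of Section 3.1 with $\Sigma=[Q]$ and $V=[Q]^D$. Join the first vertex of each path to the origin by a segment, whose length is at most $4q\sqrt{2D}$. This gives the *main component*. At the end we scale by $1/\sqrt{2D}$ and subdivide, which leaves at most $5W$ edges.

A *line in direction $i$* is a set of $Q$ vertices $\mathbf p(v,u,j)$ whose indices differ only in the letter $v_i$. There are $DW/Q\le W$ lines. For a line $\lambda$, let $\mathbf z^\lambda$ be the point obtained from any of its vertices by setting block $i$ to zero. Fix a sign $\sigma$ with $g^\sigma(a^u_i+j)\ge q$. For $S\subseteq[Q]$, put
$$\mathbf b(\lambda,S)=\mathbf z^\lambda+q\sum_{\alpha\in S}\mathbf e_{(i,\alpha,\sigma)}.$$

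*Choice of obstacles.* Identify subsets of $[Q]$ with vectors of $\mathbb F_2^Q$. Fact 2 gives a subspace of codimension $r$, with $2^r\le2(4eB^2)^{N/4}$, whose non-empty members have more than $N/4$ elements. Let $\mathcal S$ consist of its non-empty members with at most $2N$ elements. Then $|\mathcal S|+1\le(eB^2/2)^{2N}\le B^{5N}$.

A set $U\subseteq[Q]$ of size $BN$ has at least $B^N$ subsets of size $N$, and at least $B^N2^{-r}$ of them lie in one coset of the subspace. Taking symmetric differences with one of these subsets, we find at least $B^N2^{-r}-1$ members of $\mathcal S$ inside $U$. Since $B$ is large, this number is at least $B^{N/3}$.

Assign each $S\in\mathcal S$ independently to a uniformly random line $\lambda(S)$. The probability that some line receives no subset of some $U$ of size $BN$ is at most
$$W2^Q\exp(-B^{N/3}/W)\le4^We^{-2W}<1 .$$
Fix an assignment for which this does not happen. Add the *obstacles* $\mathbf b(\lambda(S),S)$, for $S\in\mathcal S$, as single-vertex components.

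*Gap.* An obstacle of direction $i$ has more than $N/4$ coordinates equal to $q$ in block $i$. Points of the main component, and obstacles of other directions, have at most two non-zero coordinates in that block. Two obstacles of direction $i$, with sets $S\ne S'$, differ by $q$ in at least $|S\triangle S'|>N/4$ coordinates. So the gap is at least $q\sqrt{N/4-2}\ge q\sqrt{N/8}$ before scaling, and $\Omega(\sqrt{qN})$ after scaling.

*Excess.* Fix a pure tree and a line $\lambda$ in direction $i$. Let $U$ be the set of letters whose vertex in $\lambda$ reaches a leaf that does not certify block $i$. Lowering the coordinates of block $i$ to zero can only violate positive conditions on that block. Hence all these vertices reach the leaf of $\mathbf z^\lambda$.

This leaf is a box, so it contains $\mathbf b(\lambda,S)$ for every $S\subseteq U$. If $|U|\ge BN$, one of these points is an obstacle, which contradicts purity. Thus $|U|<BN=Q/(2D)$.

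Summing over all lines, we see that at least half of the vertices $\mathbf p(v,u,j)$ reach a leaf that certifies every block. Such a leaf determines $v$, so these vertices are good. By Lemma 6, the main component reaches at least $W/2^{16}$ leaves. Each obstacle needs a further leaf, so the excess is at least $W/2^{16}-1\ge W/2^{17}$. ∎

Choosing $q$ and $N$ as large as the budgets of leaves and clusters allow gives our last result.

**Theorem 3.** *If $k\ge4$ and $\log k\le\tau\le k$, then*
$$\rho=\Omega\!\left(\frac m\tau\cdot\frac{\sqrt{\log\tau\log k}}{\log\log k}\right)\qquad\text{and}\qquad\rho=O\!\left(\frac m\tau\sqrt{\log\tau\log k}\right).$$

*Proof.* The upper bound is part of Theorem 2. If $\tau>k^{1/200}$, the lower bound follows from Lemma 8. Otherwise let
$$q=\left\lfloor\frac{\log\tau}{10^4\log\log k}\right\rfloor .$$
If $q$ is bounded by a constant, then $\log\tau=O(\log\log k)$ and Lemma 2 suffices. So assume that $q$, and hence $k$, is large.

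We have $B=6000q\le\log k$. Set $N=\lfloor\log k/(10\log B)\rfloor\ge16$. Then $Q\le\log^3k$, and
$$\log W\le9000q\log\log k+46q\le\log\tau .$$
Also $B^{N/3}\ge k^{1/60}\ge2\tau^2\ge2W^2$, so Lemma 10 applies.

Take $R=\lceil2^{17}\tau/W\rceil\le\tau$ far-apart copies of its skeleton. They have at most $\tau B^{5N}\le\tau\sqrt k\le k$ components, $O(\tau)$ edges and excess at least $\tau$. Their gap is
$$\Omega(\sqrt{qN})=\Omega\!\left(\frac{\sqrt{\log\tau\log k}}{\log\log k}\right).$$
Lemma 1 completes the proof. ∎

## References

[1] T. Argov and T. Wagner. SpEx: A spectral approach to explainable clustering. NeurIPS 2025. arXiv:2511.00885.

[2] M. Charikar and L. Hu. Near-optimal explainable $k$-means for all dimensions. SODA 2022. arXiv:2106.15566.

[3] S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. ICML 2020. arXiv:2002.12538.

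[4] H. Esfandiari, V. Mirrokni and S. Narayanan. Almost tight approximation algorithms for explainable clustering. SODA 2022. arXiv:2107.00774.

[5] N. Frost, M. Moshkovitz and C. Rashtchian. ExKMC: Expanding explainable $k$-means clustering. arXiv:2006.02399, 2020.

[6] B. Gamlath, X. Jia, A. Polak and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS 2021. arXiv:2106.16147.

[7] A. Gupta, M. R. Pittu, O. Svensson and R. Yuan. The price of explainability for clustering. FOCS 2023. arXiv:2304.09743.

[8] E. S. Laber. The computational complexity of some explainable clustering problems. arXiv:2208.09643, 2022.

[9] E. S. Laber and L. Murtinho. On the price of explainability for some clustering problems. ICML 2021. arXiv:2101.01576.

[10] K. Makarychev and L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. ICML 2021. arXiv:2107.00798.

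[11] K. Makarychev and L. Shan. Explainable $k$-means: Don't be greedy, plant bigger trees! STOC 2022. arXiv:2111.03193.

[12] M. Moshkovitz, Y.-Y. Yang and K. Chaudhuri. Connecting interpretability and robustness in decision trees through separation. ICML 2021. arXiv:2102.07048.
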